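\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title[The price of nonlinearity]{Oracle inequalities and the price of
nonlinearity in range invariant inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study nonlinear inverse problems in a Hilbert space, observed at $n$ points
with Gaussian noise, whose operator is range invariant with constant $c<1$ with
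respect to a linear operator $T$. Suppose that some estimator satisfies, in the
linear problem, a bound on its root mean square error which is
$\kappa$-Lipschitz and nondecreasing along rays, as is usual for oracle
inequalities. We prove that if $\kappa c<1$, the same bound is attainable, up to
an explicit constant, in each of the nonlinear problems. The threshold is sharp.
Conversely, an even convex bound which is attainable in all these problems
yields an oracle inequality for $T$ with $\kappa=1/c$. This costs a factor
$\log n$ in the remainder, and only a constant for quadratic bounds. Finally,
under polynomial ill-posedness and polynomial entropy, we find the rate of the
most favourable operator. It can be faster than the linear rate by a power
of $n$.
\end{abstract}

\maketitle

\section{Introduction}

In an inverse problem, the object of interest is seen only through an operator
which damps its fine structure, and the measurements are noisy. We consider the
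model
\begin{equation}\label{model}
y(t_i)=F(x_0)(t_i)+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the design is fixed, the operator $F$ is known, and $x_0$ is an unknown
element of a Hilbert space $X$.

For a linear operator $F=T$, adaptive estimation of $x_0$ is a mature subject;
see for instance Donoho \cite{Don}, Cavalier, Golubev, Picard and Tsybakov
\cite{CGPT}, and Cohen, Hoffmann and Reiss \cite{CHR}. Its results often take
the form of an oracle inequality
\begin{equation}\label{oracle}
\E\|\hat x-x_0\|^2\le\inf_{h\in X}\big\{\kappa^2\|x_0-h\|^2+\pen(h)\big\},
\end{equation}
where $\pen(h)$ is the cost of estimating in the cheapest model containing $h$.

For nonlinear operators, rates have mostly been obtained one method at a time.
This was done for Tikhonov regularization in \cite{BHM04,NGW}, for the
Gauss--Newton method in \cite{BHM09}, and recently for $\ell^1$ penalties
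\cite{RBHR}, plug-in estimators \cite{Wang} and adaptive Bayesian procedures
\cite{GS}. Ray and Schmidt-Hieber \cite{RS} and Koers, Szab\'o and van der Vaart
\cite{KSV} reduce particular nonlinear problems to linear ones. They first
estimate a transform of $x_0$, which has to inherit its smoothness.

The work closest to ours is that of Loubes and Lude\~na \cite{LL}. They adopt a
range invariance condition from the deterministic theory (see \cite{K00,K22}),
\begin{equation}\label{RI}
F(x)-F(x')=TR(x,x')(x-x'),\qquad \|I-R(x,x')\|\le c,
\end{equation}
and give oracle inequalities for three penalized estimators. They ask what the
nonlinearity costs, and find that under source conditions it leaves the rate
unchanged. For non ordered selection, however, their penalty involves suprema
of the entries of matrices built from $R$, and need not be comparable to the
linear penalty.

Our aim is to answer their question without fixing an estimator or a notion of
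smoothness. For Gaussian noise and $0<c<1$, we obtain three results.

\begin{itemize}
\item \emph{Oracle inequalities transfer when $\kappa c<1$.} Suppose that any
estimator satisfies \eqref{oracle} on $X$ in the linear problem, with a penalty
which is nondecreasing along rays. Then \eqref{oracle} is attainable for every
$F$ satisfying \eqref{RI}, up to a factor depending only on $c$ and $\kappa$
(Theorem \ref{transfer}). This fails at $\kappa c=1$. There is also a transfer
from $F$ back to $T$, if $\kappa c<(1-c)/(1+c)$ and the inequality for $F$ holds
on all of $X$ and at all higher noise levels.

\item \emph{For convex bounds, oracle inequalities are necessary.} Suppose that
the mean square error $\varphi(x_0)^2$, with $\varphi$ even and convex, is
attainable for every $F$ satisfying \eqref{RI}. Then \eqref{oracle} is
attainable in the linear problem, with $\kappa=1/c$ exactly and with $\pen$ of
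order $\varphi^2\log n$ (Theorem \ref{converse}). If $\varphi^2$ is quadratic,
the logarithm disappears. In this sense a nonlinearity of size $c$ has the same
worst case price as a misspecified linear model whose approximation error is
charged at the rate $1/c$.

\item \emph{The price can be negative.} If $T$ has degree of ill-posedness $p$
and the parameter set has entropy of order $\epsilon^{-1/s}$, the best rate
among the operators satisfying \eqref{RI} is $n^{-s/(2s+2p+1)}$ (Theorem
\ref{best}). On some sparse Besov bodies this beats the linear minimax rate by
a power of $n$, however small the fixed constant $c$ is.
\end{itemize}

Several ingredients come from elsewhere. Without noise, inequalities like
\eqref{oracle} are called instance optimality, and are characterized by null
space properties \cite{CDD,BDPPG}; see \cite{CM} for sparse recovery from
nonlinear observations. Splitting a Gaussian observation into independent ones
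is a classical device \cite{Nem}. So are the use of a fresh sample at each step
of an iteration \cite{JNS} and the frozen Newton method under range invariance
\cite{K22}. Lemma \ref{info} rests on an information inequality used by Russo
and Zou \cite{RZ}. Lemma \ref{embed} adapts the combination of a random
projection with Kirszbraun's theorem due to Cohen, DeVore, Petrova and
Wojtaszczyk \cite{CDPW}.

Section \ref{sframe} sets the framework. Section \ref{stransfer} proves the
transfer theorem and applies it to non ordered selection. Sections \ref{sworst}
and \ref{sbest} treat the least and the most favourable operators. Technical
lemmas are collected in Section \ref{sapp}.

\section{Presentation of the problem}\label{sframe}

\subsection{General assumptions}

The space $X$ is real and separable. We identify $F(x)$ with the vector of its
values on the design. Thus $F$ maps a set $D\subset X$ into $\R^n$, and
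$T:X\to\R^n$ is a bounded linear operator, with generalized inverse $T^+$. The
set $D$ is arbitrary; in \cite{LL} it is a ball around an initial guess. We
write $|\cdot|$ for the Euclidean norm, without normalization, and $\Pi_V$ for
the projection on a closed convex set $V$. For a random vector $U$ we set
$\|U\|_2=(\E\|U\|^2)^{1/2}$. Throughout,
\[
0<c<1,\qquad \lambda=\frac1{1-c^2}.
\]

\begin{description}
\item[AN Gaussian errors]\mbox{}\\
We observe $y=F(x_0)+\sigma g$, where $x_0\in D$, $\sigma>0$ is known and $g$
is a standard Gaussian vector of $\R^n$.
\item[AF range invariance with constant $c$]\mbox{}\\
For all $x,x'\in D$ there is a linear operator $R(x,x')$ on $X$ such that
\eqref{RI} holds.
\end{description}
Assumption \textbf{AN} is in force everywhere except in Proposition
\ref{explicit}.

\begin{lem}\label{factor}
$F$ satisfies \textbf{AF} if and only if $F=y^\star+T\circ\Phi$, where
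$y^\star\in\R^n$, $\Phi=I+G$, and $G:D\to X$ is $c$-Lipschitz.
\end{lem}

\begin{proof}
Under \textbf{AF}, fix $x^\star\in D$ and put
$G(x)=T^+\big(F(x)-F(x^\star)-T(x-x^\star)\big)$. The argument of $T^+$ lies in
the range of $T$, so $F-T\circ\Phi$ is constant. Moreover
$G(x)-G(x')=T^+T(R(x,x')-I)(x-x')$, and $T^+T$ is an orthogonal projection.
Conversely, take for $R(x,x')-I$ the operator which sends $x-x'$ to
$G(x)-G(x')$ and vanishes on $(x-x')^\perp$.
\end{proof}

Since $y^\star$ is known, we take $y^\star=0$.

\subsection{Oracle bounds}

An estimator is a Borel map $\hat x:\R^n\to X$. It may depend on the operator
and on the noise level. We say that $F$ \emph{attains the bound $\psi$ at level
$\tau$} if some estimator satisfies
\[
\|\hat x(F(x)+\tau g)-x\|_2\le\psi(x)\qquad\text{for all }x\in D.
\]
For $T$ the domain is always $X$. We say that $F$ \emph{attains a family}
$(\psi_\tau)_{\tau\ge\sigma}$ if it attains each $\psi_\tau$ at level $\tau$.

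\begin{description}
\item[OB oracle bound with constant $\kappa>0$]\mbox{}\\
Each $\psi_\tau:X\to[0,\infty)$ is $\kappa$-Lipschitz, and
$\psi_{t\tau}\le t\psi_\tau$ for all $t\ge1$ and $\tau\ge\sigma$.
\end{description}
In the linear problem, one noise level is usually enough to produce such a
family.

\begin{lem}\label{scale}
Let $\psi:X\to[0,\infty)$ be $\kappa$-Lipschitz, with $\psi(tx)\le\psi(x)$ for
$0\le t\le1$. If $T$ attains $\psi$ at level $\sigma$, then it attains the
family $\psi_\tau(x)=(\tau/\sigma)\psi(\sigma x/\tau)$, which satisfies
\textbf{OB}.
\end{lem}

\begin{proof}
If $\tilde x$ is the estimator at level $\sigma$, use
$y\mapsto(\tau/\sigma)\tilde x(\sigma y/\tau)$ at level $\tau$. The two
conditions of \textbf{OB} follow from the two assumptions on $\psi$.
\end{proof}

The square root of the right side of \eqref{oracle} is an infimum of
$\kappa$-Lipschitz functions. It satisfies the assumptions of the lemma as soon
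as $\pen(th)\le\pen(h)$ for $0\le t\le1$. This covers selection among any
collection of linear subspaces, of cones, or of convex sets containing the
origin.

\subsection{Minimax risks}

For $K\subset X$ and $F$ defined on $K$, let
\[
\cR(F,K)=\inf_{\hat x}\sup_{x\in K}\|\hat x(F(x)+\sigma g)-x\|_2 .
\]
Let $\cR^+(c,K)$ and $\cR^-(c,K)$ be the supremum and the infimum of $\cR(F,K)$
over the operators satisfying \textbf{AF} on $K$, for the given $T$. Finally,
let $\rho(\kappa,K)$ be the infimum of the numbers $\rho\ge0$ for which some
estimator satisfies
\[
\E\|\tilde x(Tx+\sigma g)-x\|^2\le\kappa^2\dist(x,K)^2+\rho^2
\qquad\text{for all }x\in X.
\]
This last quantity involves only the linear problem.

\subsection{Comments on the assumptions}

A simple example of \textbf{AF} is the Hammerstein operator
$F(x)=T(\phi\circ x)$ on $L^2[0,1]$, with $|\phi'-1|\le c$. Examples from
coefficient identification can be found in \cite{LL,K22}.

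Lemma \ref{factor} suggests estimating $\Phi(x_0)$ in the linear model and then
inverting $\Phi$. This gives a bound in terms of $\psi(\Phi(x_0))$, not of
$\psi(x_0)$. Since $G$ is only Lipschitz, $\Phi(x_0)$ need not be smooth or
sparse when $x_0$ is.

The threshold $\kappa c=1$ comes from the quadratic form
\[
q(h,w)=\|h\|^2-c^{-2}\|w-h\|^2,\qquad h,w\in X.
\]
Assumption \textbf{AF} says that $q(x-x',\Phi(x)-\Phi(x'))\ge0$. Expanding the
squares gives
\begin{equation}\label{identity}
\lambda\,q(h,w)=\|\lambda w\|^2-c^{-2}\|\lambda w-h\|^2 .
\end{equation}
The right side compares the size of $\lambda w$ with its distance to $h$, as an
oracle inequality with $\kappa=1/c$ does.

We also use the following fact. If $x$ is a finitely valued random vector and
$x'$ is a conditionally independent copy of $x$ given a $\sigma$-field $\cF$,
then for any $X$-valued map $f$,
\begin{equation}\label{copy}
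\E\big\|f(x)-\E[f(x)|\cF]\big\|^2=\tfrac12\,\E\|f(x)-f(x')\|^2 .
\end{equation}

\section{Transfer of oracle inequalities}\label{stransfer}

\subsection{The transfer theorem}

For $0<\theta<1$ set
\[
C(c,\theta)=\frac1{(1-c)(1-\theta^{2/3})^{3/2}} .
\]

\begin{thm}\label{transfer}
Let $F$ satisfy \textbf{AF} and let $(\psi_\tau)$ satisfy \textbf{OB}.
\begin{enumerate}
\item[(i)] Assume that $\theta=\kappa c<1$. If $T$ attains $(\psi_\tau)$, then
$F$ attains $(C(c,\theta)\psi_\tau)$.
\item[(ii)] Assume that $D=X$ and $\theta=\kappa c(1+c)/(1-c)<1$. If $F$
attains $(\psi_\tau)$, then $T$ attains $(C(c,\theta)\psi_\tau)$.
\end{enumerate}
For every $c\in(0,1)$, both implications can fail when $\kappa c=1$, whatever
constant replaces $C(c,\theta)$.
\end{thm}

\begin{rem}
Nothing is assumed about the given estimators, which may be discontinuous, nor
about the design or the singular values of $T$. The new estimator comes from a
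minimax argument and is not explicit. Proposition \ref{explicit} gives an
explicit one when $(1+\kappa)c<1$.
\end{rem}

\begin{proof}
Fix $\tau\ge\sigma$. Let $x$ be a finitely valued random element of $D$, and
put $P=\|\psi_\tau(x)\|_2$. By Lemma \ref{minimax}, it is enough to prove that
\begin{equation}\label{bayes}
\|x-\E[x|y]\|_2\le C(c,\theta)P,
\end{equation}
where $y=F(x)+\tau g$ in case (i) and $y=Tx+\tau g$ in case (ii).

\smallskip
$\bullet$ \emph{Splitting the observation.} For $j\ge0$ let
$t_j=\theta^{-j/3}(1-\theta^{2/3})^{-1/2}\ge1$, so that
\[
\sum_{j\ge0}t_j^{-2}=1,\qquad
\sum_{j\ge0}\theta^jt_j=(1-\theta^{2/3})^{-3/2}.
\]
Let $y_0,\dots,y_{N-1}$ be observations with the same mean as $y$ given $x$,
and with independent noises $t_j\tau g_j$. Let $\cF_j$ be generated by
$y_j,\dots,y_{N-1}$, with $\cF_N$ trivial. The average of the $y_j$ with
weights proportional to $t_j^{-2}$ is sufficient. Its noise variance is at least
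$\tau^2$, so it can be simulated by adding independent noise to $y$. Hence
\begin{equation}\label{split}
\|x-\E[x|y]\|_2\le\|x-\E[x|\cF_0]\|_2 .
\end{equation}

\smallskip
$\bullet$ \emph{Proof of (i).} Let
$V_j=\|\Phi(x)-\E[\Phi(x)|\cF_j]\|_2$. Fix $j<N$ and set
\[
m=\E[x|\cF_{j+1}],\quad M=\E[\Phi(x)|\cF_{j+1}],\quad
h=x-m,\quad w=\Phi(x)-M.
\]
Applying \eqref{copy} to $G$ and to the identity gives
$\|w-h\|_2\le c\|h\|_2$, that is, $\E q(h,w)\ge0$. Put $z=m+\lambda w$. Then
$z-x=\lambda w-h$, and \eqref{identity} yields
\[
\|z-x\|_2\le c\lambda\|w\|_2=c\lambda V_{j+1}.
\]
The vector
\[
Tm+\lambda(y_j-TM)=Tz+\lambda t_j\tau g_j
\]
is $\cF_j$-measurable, and $z$ is independent of $g_j$. Apply to this vector the
estimator for $T$ at level $\lambda t_j\tau$, and call the result $\tilde z$.
Conditioning on $z$ and using \textbf{OB}, we get
\[
\|\tilde z-z\|_2\le\|\psi_{\lambda t_j\tau}(z)\|_2
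\le\lambda t_jP+\kappa\|z-x\|_2\le\lambda(t_jP+\theta V_{j+1}).
\]
Now $M+(\tilde z-m)/\lambda$ is $\cF_j$-measurable and differs from $\Phi(x)$ by
$(\tilde z-z)/\lambda$. Therefore $V_j\le t_jP+\theta V_{j+1}$, and
\[
V_0\le(1-\theta^{2/3})^{-3/2}P+\theta^N\|\Phi(x)-\E\Phi(x)\|_2 .
\]
Since $\|\Phi(x)-\Phi(x')\|\ge(1-c)\|x-x'\|$, identity \eqref{copy} bounds the
right side of \eqref{split} by $V_0/(1-c)$. Letting $N\to\infty$ gives
\eqref{bayes}.

\smallskip
$\bullet$ \emph{Proof of (ii).} By the contraction principle, $\Phi$ is a
bijection of $X$. This time let $V_j=\|x-\E[x|\cF_j]\|_2$, and set
\[
a=\E[G(x)|\cF_{j+1}],\qquad z=\Phi^{-1}(x+a).
\]
Then $\Phi(z)-\Phi(x)=a-G(x)$, so \eqref{copy} gives
$\|z-x\|_2\le cV_{j+1}/(1-c)$. Apply the estimator for $F$ at level $t_j\tau$
to $y_j+Ta=F(z)+t_j\tau g_j$, and call the result $\hat z$. The
$\cF_j$-measurable vector $\Phi(\hat z)-a$ differs from $x$ by
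$\Phi(\hat z)-\Phi(z)$. Hence
\[
V_j\le(1+c)\big(t_jP+\kappa\|z-x\|_2\big)\le(1+c)t_jP+\theta V_{j+1}.
\]
Iterate, use \eqref{split} and $1+c\le1/(1-c)$, and let $N\to\infty$.

\smallskip
$\bullet$ \emph{Failure at $\kappa c=1$.} Let $X=\R^2$, $n=1$, $Tx=x_1$ and
$\bar c=\sqrt{1-c^2}$. For a line $K$ through the origin, the family
\[
\psi_\tau(x)=c^{-1}\big(\dist(x,K)^2+\lambda\tau^2\big)^{1/2}
\]
satisfies \textbf{OB} with $\kappa=1/c$. Each $\psi_\tau$ is bounded on $K$, so
an operator which vanishes on $K$ attains no multiple of it. Also,
$F(x)=x_1-c\langle x,v\rangle$ satisfies \textbf{AF} for every unit vector $v$.

For (i), take $v=(c,\bar c)$ and $K=\R v$. In the linear problem, the estimator
$yv/c$ has mean square error $c^{-2}(\dist(x,K)^2+\tau^2)$, while $F$ vanishes
on $K$. For (ii), take $v=(c,-\bar c)$ and $K=\R(0,1)$. Then
$F(x)=\bar c^2x_1+c\bar cx_2$, and the estimator $(0,y/(c\bar c))$ has mean
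square error $\psi_\tau(x)^2$, while $T$ vanishes on $K$.
\end{proof}

\subsection{Non ordered selection}

An oracle inequality with leading constant one transfers for every $c<1$. In
particular, non ordered selection is possible with the penalty of the linear
problem. Let $e_1,\dots,e_d$ be any orthonormal family in $(\ker T)^\perp$, and
put $s_j=\sigma|(T^+)^*e_j|$. For $m\subset\{1,\dots,d\}$, let $X_m$ be the span
of $(e_j)_{j\in m}$.

\begin{cor}\label{nonordered}
Assume \textbf{AF}, and let $L_1,\dots,L_d\ge0$. There is an estimator such
that, for all $x_0\in D$,
\[
\E\|\hat x-x_0\|^2\le C(c,c)^2\Big[\min_m\Big\{\|x_0-\Pi_{X_m}x_0\|^2
+\sum_{j\in m}(1+L_j)s_j^2\Big\}+\sum_{j=1}^ds_j^2e^{-L_j/2}\Big].
\]
\end{cor}

\begin{proof}
In the linear problem, $\langle T^+y,e_j\rangle$ is Gaussian with mean
$\langle x_0,e_j\rangle$ and variance $s_j^2$. By the standard bound of
\cite{DJ}, soft thresholding at $s_j\sqrt{L_j}$ estimates this mean with mean
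square error at most
\[
\min\{\langle x_0,e_j\rangle^2,(1+L_j)s_j^2\}+s_j^2e^{-L_j/2}.
\]
Summing over $j$, we see that $T$ attains the square root of the bracket. This
function is $1$-Lipschitz and nondecreasing along rays. Apply Lemma \ref{scale}
and Theorem \ref{transfer}(i).
\end{proof}

\subsection{An explicit estimator}

For smaller $c$, the transfer can be carried out by an algorithm, and the noise
need not be Gaussian. Suppose that the data come in batches
$y_k=F_k(x_0)+\xi_k$, $1\le k\le N$, for instance after splitting the design.
The noises $\xi_k$ are independent, with arbitrary laws.

\begin{pro}\label{explicit}
Let $D$ be closed and convex, and let each $F_k$ satisfy \textbf{AF} with
respect to an operator $T_k$. Let $\tilde x_k$ be estimators with
$\|\tilde x_k(T_kx+\xi_k)-x\|_2\le\psi^{(k)}(x)$ on $X$, where $\psi^{(k)}$ is
$\kappa$-Lipschitz. Starting from $x^{(0)}\in D$, define
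\[
x^{(k)}=\Pi_D\,\tilde x_k\big(y_k-F_k(x^{(k-1)})+T_kx^{(k-1)}\big).
\]
Then, with $\theta=(1+\kappa)c$,
\[
\|x^{(N)}-x_0\|_2\le\theta^N\|x^{(0)}-x_0\|
+\sum_{k=1}^N\theta^{N-k}\psi^{(k)}(x_0).
\]
\end{pro}

\begin{proof}
By Lemma \ref{factor}, the argument of $\tilde x_k$ is $T_kz+\xi_k$, where
$z=x_0+G_k(x_0)-G_k(x^{(k-1)})$ is independent of $\xi_k$. Since $\Pi_D$ is
$1$-Lipschitz and fixes $x_0$,
\[
\|x^{(k)}-x_0\|_2\le\|\psi^{(k)}(z)\|_2+\|z-x_0\|_2
\le\psi^{(k)}(x_0)+\theta\|x^{(k-1)}-x_0\|_2 .\qedhere
\]
\end{proof}

Under \textbf{AN} and with $\theta<1$, batches of noise levels $t_{N-k}\sigma$
can be simulated from $y$. If $T$ attains a family satisfying \textbf{OB}, the
last sum is then at most $(1-\theta^{2/3})^{-3/2}\psi_\sigma(x_0)$. Each step
costs one evaluation of $F$ and one call to the linear method.

\section{The least favourable operators}\label{sworst}

We now show that, for convex bounds and up to a logarithm, an oracle inequality
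for $T$ is necessary, with exactly the critical constant.

\begin{thm}\label{converse}
Let $\varphi:X\to[0,\infty]$ be even and convex, with $\varphi(0)<\infty$.
Assume one of the following.
\begin{enumerate}
\item[(i)] Every $C^\infty$ operator satisfying \textbf{AF} on $X$ attains
$\varphi$ at level $\sigma$. In this case set $A=4\lceil\log_2n\rceil+32$.
\item[(ii)] $\varphi(x)^2=\varphi(0)^2+\|Lx\|^2$ on the domain of a linear map
$L$ with values in a Hilbert space, and $\varphi=\infty$ elsewhere. Every linear
operator $TR$ with $\|I-R\|\le c$ attains $\varphi$ at level $\sigma$. In this
case set $A=4$.
\end{enumerate}
Then there is an estimator such that, for all $x\in X$,
\begin{equation}\label{conv}
\E\|\tilde x(Tx+\sigma g)-x\|^2\le
\inf_{v\in X}\Big\{\frac{\|x-v\|^2}{c^2}+\frac{A\,\varphi(v)^2}{1-c^2}\Big\}.
\end{equation}
\end{thm}

\begin{rem}
Combine case (ii) with Lemma \ref{scale} and Theorem \ref{transfer}(i). A
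quadratic bound which is attained by all \emph{linear} perturbations of size $c$
is then attained, up to a constant depending on $c$ and $c'$, by all nonlinear
perturbations of any size $c'<c$. We do not know whether the logarithm in case
(i) is needed.
\end{rem}

\begin{proof}
Call a pair $(h,w)$ of finitely valued random elements of $X$ \emph{admissible}
if $\E\varphi(h)^2<\infty$ and
\begin{equation}\label{subg}
\E e^{\langle t,Tw\rangle}\le e^{\sigma^2|t|^2/2}\qquad\text{for all }t\in\R^n.
\end{equation}
Condition \eqref{subg} implies $\E\langle t,Tw\rangle^2\le\sigma^2|t|^2$, and so
$\E|Tw|^2\le n\sigma^2$. By Jensen's inequality, conditioning on a finite
$\sigma$-field preserves admissibility, and increases neither $\E\varphi(h)^2$
nor $\E|Tw|^2$. Note also that $\varphi(tx)\le\varphi(x)$ for $|t|\le1$. We
will prove that every admissible pair satisfies
\begin{equation}\label{claim}
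\E q(h,w)\le\tfrac12A\,\E\varphi(h)^2 .
\end{equation}

\smallskip
$\bullet$ \emph{Inequality \eqref{claim} implies the theorem.} Let $x$ be
finitely valued, let $y=Tx+\sigma g$, and let $x'$ be a conditionally
independent copy of $x$ given $y$. Let $v(\cdot)$ be any map with values in
$\{\varphi<\infty\}$. Put
\[
z=\frac{x-x'}2,\qquad h=\frac{v(x)-v(x')}2,\qquad w=\frac z\lambda .
\]
Since $(x',y)$ has the law of $(x,y)$, the vector $g'=(y-Tx')/\sigma$ is standard
Gaussian. We have $Tz=\sigma(g'-g)/2$, so $z$ satisfies \eqref{subg} by the
Cauchy--Schwarz inequality. So does $w$, because $\lambda\ge1$. By convexity and
evenness, $\E\varphi(h)^2\le\E\varphi(v(x))^2$. By \eqref{copy} for the map
$x\mapsto x-v(x)$, we have $2\E\|z-h\|^2\le\E\|x-v(x)\|^2$. Using \eqref{copy},
\eqref{identity} and \eqref{claim}, we obtain
\begin{align*}
\E\|x-\E[x|y]\|^2=2\E\|z\|^2&=2c^{-2}\E\|z-h\|^2+2\lambda\E q(h,w)\\
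&\le c^{-2}\E\|x-v(x)\|^2+\lambda A\,\E\varphi(v(x))^2 .
\end{align*}
Optimize over $v(\cdot)$. The right side of \eqref{conv} is the square of a
Lipschitz function, so Lemma \ref{minimax} applies and gives \eqref{conv}.

The next three steps prove \eqref{claim} in case (i).

\smallskip
$\bullet$ \emph{From an admissible pair to an operator.} Each partition of the
finite set of values of $(h,w)$ defines a conditional expectation
$(\bar h,\bar w)$. Choose a partition which maximizes $\E q(\bar h,\bar w)$ and
has the fewest cells among the maximizers. Comparison with the finest partition
gives
\[
\E q(\bar h,\bar w)\ge\E q(h,w).
\]
Consider two cells, with probabilities $\pi_1,\pi_2$ and means $(h_1,w_1)$,
$(h_2,w_2)$. Since $q$ is a quadratic form, merging them changes
$\E q(\bar h,\bar w)$ by
\[
-\frac{\pi_1\pi_2}{\pi_1+\pi_2}\,q(h_1-h_2,w_1-w_2).
\]
By our choice this change is strictly negative, that is,
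\[
\|(w_1-h_1)-(w_2-h_2)\|<c\|h_1-h_2\| .
\]
Hence $\bar w=\bar h+G(\bar h)$ for a map $G$ defined on a finite set, with
Lipschitz constant strictly less than $c$. By Lemma \ref{extend}, $G$ extends to
a $c$-Lipschitz $C^\infty$ map on $X$.

\smallskip
$\bullet$ \emph{Halving $\E|Tw|^2$.} The operator
$F(x)=T\big(x+G(\sqrt2x)/\sqrt2\big)$ is $C^\infty$ and satisfies \textbf{AF}.
With $g$ independent of $(h,w)$, let
\[
y=F(\bar h/\sqrt2)+\sigma g=T\bar w/\sqrt2+\sigma g .
\]
Since $F$ attains $\varphi$,
\[
\E\|\bar h-\E[\bar h|y]\|^2\le2\E\varphi(\bar h/\sqrt2)^2\le2\E\varphi(h)^2 .
\]
Let $\eta>0$. By martingale convergence, there is a finite $\sigma$-field
$\mathcal H$ of events depending on $y$ such that
$(h',w')=\E[(\bar h,\bar w)|\mathcal H]$ satisfies
$\E\|\bar h-h'\|^2\le2\E\varphi(h)^2+\eta$. This pair is admissible, and
$\E\varphi(h')^2\le\E\varphi(h)^2$. By orthogonality,
\[
\E q(\bar h,\bar w)=\E q(h',w')+\E q(\bar h-h',\bar w-w')
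\le\E q(h',w')+\E\|\bar h-h'\|^2 .
\]
Together with Lemma \ref{info}, applied to $U=T\bar w$, this gives
\begin{equation}\label{halve}
\E q(h,w)\le\E q(h',w')+2\E\varphi(h)^2+\eta,\qquad
\E|Tw'|^2\le\tfrac12\E|Tw|^2 .
\end{equation}

\smallskip
$\bullet$ \emph{The last scale.} We show that all fixed $h,w\in X$ satisfy
\begin{equation}\label{twopoint}
q(h,w)\le4\big(\varphi(h)+\varphi(0)|Tw|/\sigma\big)^2 .
\end{equation}
We may assume $q(h,w)>0$. There is then a linear $R$ with $Rh=w$ and
$\|I-R\|\le c$. Put $t=\min(1,\sigma/|Tw|)$. For the operator $TR$, the
observations under the parameters $\pm th$ have means $\pm tTw$, of norm at
most $\sigma$. The minimum of their densities has integral at least
$\mathbb P(|g_1|>1)>1/4$. Since $\|a-th\|^2+\|a+th\|^2\ge2t^2\|h\|^2$ for every
$a\in X$, and $TR$ attains $\varphi$, we get $t\|h\|\le2\varphi(th)$. If $t=1$,
then $\|h\|\le2\varphi(h)$. If $t<1$, use
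$\varphi(th)\le t\varphi(h)+\varphi(0)$. In both cases \eqref{twopoint} follows
from $q(h,w)\le\|h\|^2$.

As $\varphi(0)\le\varphi$, inequality \eqref{twopoint} gives
$\E q(h,w)\le16\,\E\varphi(h)^2$ for every admissible pair with
$\E|Tw|^2\le\sigma^2$. Any admissible pair leads to such a pair after
$J=\lceil\log_2n\rceil$ applications of \eqref{halve}. Letting $\eta\to0$, we
obtain $\E q(h,w)\le(2J+16)\E\varphi(h)^2$, which is \eqref{claim}.

\smallskip
$\bullet$ \emph{Case (ii).} Let $(h,w)$ take the values $(h_i,w_i)$ with
probabilities $\pi_i$, $1\le i\le k$. For $a\in\R^k$ set
\[
Ha=\sum_i\sqrt{\pi_i}\,a_ih_i,\qquad Wa=\sum_i\sqrt{\pi_i}\,a_iw_i .
\]
The quadratic form $Q(a)=q(Ha,Wa)$ has trace $\E q(h,w)$, and \eqref{subg} gives
$\|TW\|\le\sigma$. Let $E$ be spanned by the eigenvectors of $Q$ with positive
eigenvalue. On $E$ we have $\|Wa-Ha\|\le c\|Ha\|$, so there is a linear $R$ with
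$\|I-R\|\le c$ and $RH=W$ on $E$.

Let $a$ be standard Gaussian on $E$, let $x=Ha$, and observe
$y=TRx+\sigma g=TWa+\sigma g$. Since $\|TW\|\le\sigma$, the posterior covariance
of $a$ is at least half the identity of $E$. Therefore
\[
\E q(h,w)\le\E Q(a)\le\E\|Ha\|^2\le2\E\|x-\E[x|y]\|^2
\le2\E\varphi(x)^2\le2\E\varphi(h)^2 .
\]
The last inequality holds because $\E\|LHa\|^2$ is at most the squared
Hilbert--Schmidt norm of $LH$, which equals $\E\|Lh\|^2$. This proves
\eqref{claim}.
\end{proof}

The two theorems bracket the worst minimax risk by quantities of the linear
problem.

\begin{cor}\label{price}
Let $K$ be a nonempty symmetric convex set. For every $0<\kappa<1/c$,
\[
\Big(\frac{1-c^2}{4\lceil\log_2n\rceil+32}\Big)^{1/2}\rho(1/c,K)
\le\cR^+(c,K)\le C(c,\kappa c)\,\rho(\kappa,K).
\]
If $K=\{x:\|Lx\|\le1\}$ is an ellipsoid, the denominator on the left can be
replaced by a numerical constant. The lower bound then holds already for the
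supremum over the linear operators $TR$ with $\|I-R\|\le c$.
\end{cor}

\begin{proof}
For the upper bound, apply Lemma \ref{scale} and Theorem \ref{transfer}(i) to
$\psi=(\kappa^2\dist(\cdot,K)^2+\rho^2)^{1/2}$, where $\rho>\rho(\kappa,K)$. For
the lower bound, let $r>\cR^+(c,K)$ and apply Theorem \ref{converse}(i) with
$\varphi=r$ on $K$ and $\varphi=\infty$ elsewhere.

Let now $K$ be an ellipsoid, and let $r>\sup_R\cR(TR,K)$. We take
\[
\varphi(x)^2=96r^2(1+48\|Lx\|^2),
\]
which is at most a numerical multiple of $r^2$ on $K$. The proof of Theorem
\ref{converse}(ii) uses its hypothesis only to bound the Bayes risk $b$ of a
finite dimensional centered Gaussian prior by $\E\varphi(x)^2$. So it suffices
to check this bound.

The posterior is Gaussian, with a deterministic covariance of trace $b$. By the
inequalities of Anderson and of Paley and Zygmund, every estimator has squared
error at least $b/2$ with probability at least $1/12$. Put
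$t^2=\max(1,48\,\E\|Lx\|^2)$. By rescaling the data and adding noise, we get a
randomized estimator with root mean square error at most $tr$ on $tK$. Markov's
inequality, used twice, shows that its squared error exceeds $48t^2r^2$ with
probability at most $1/24$. Hence $b\le96t^2r^2\le\E\varphi(x)^2$.
\end{proof}

The strict inequality $\kappa<1/c$ cannot be relaxed. In the first example of
the proof of Theorem \ref{transfer}, $\rho(1/c,K)$ is finite while $\cR^+(c,K)$
is infinite.

\section{The most favourable operators}\label{sbest}

Theorem \ref{transfer}(ii) shows that nonlinearity does not improve oracle
bounds whose constant is well below $1/c$. We now show that it can improve
minimax rates. In this section $\sigma$, $c$ and $K$ are fixed, $T=T_n$, and
$n\to\infty$. Let $N(K,\epsilon)$ be the least number of closed balls of radius
$\epsilon$, centered in $K$, which cover $K$. The numbers $a_1,\dots,a_4$,
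$\epsilon_0$, $s$ and $p$ below are positive and do not depend on $n$.

\begin{description}
\item[EN entropy of the parameter set]\mbox{}\\
$a_1\epsilon^{-1/s}\le\log N(K,\epsilon)\le a_2\epsilon^{-1/s}$ for
$0<\epsilon\le\epsilon_0$.
\item[IP degree of ill-posedness]\mbox{}\\
The singular values of $T_n$ satisfy
$a_3\sqrt n\,j^{-p}\le b_j\le a_4\sqrt n\,j^{-p}$ for $1\le j\le n$.
\end{description}
We denote by $e_j\in X$ the corresponding singular vectors. No relation between
$K$ and these vectors is assumed.

\begin{thm}\label{best}
Assume \textbf{EN} and \textbf{IP}, and let $r_n=n^{-s/(2s+2p+1)}$. There are
positive constants $C_1,C_2,C_3$ such that, for $n$ large enough,
\[
C_1r_n\le\cR^-(c,K)\le C_2r_n .
\]
The upper bound is achieved by a $C^\infty$ operator satisfying \textbf{AF} on
$X$, which depends on $n$. If the vectors $e_j$ do not depend on $n$, there is a
single $C^1$ map $\Phi$, with $\Phi-I$ $c$-Lipschitz, such that
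$\cR(T_n\circ\Phi,K)\le C_3r_n\log n$ for all large $n$.
\end{thm}

\begin{rem}
Let $(e_j)_{j\ge1}$ be a fixed orthonormal basis, with $T_ne_j=0$ for $j>n$. For
$s>1/2$ consider the Besov body
\[
K=\Big\{x:\ \sum_jj^{s-1/2}|\langle x,e_j\rangle|\le1\Big\}.
\]
Its entropy numbers are of order $k^{-s}$ \cite{Carl}, so \textbf{EN} holds. For
$j=\lceil n^{1/(2s+2p-1)}\rceil$, the points $\pm j^{1/2-s}e_j$ lie in $K$ and
their images under $T_n$ have norm at most $a_4$. The two point argument used
for \eqref{twopoint} gives
\[
\cR(T_n,K)\ge C'n^{-(s-1/2)/(2s+2p-1)}
\]
for some $C'>0$. This exceeds $r_n$ by a power of $n$ whenever $s<p+1/2$. For
$s=p=1$, the linear rate is no better than $n^{-1/6}$, whereas a nonlinear
operator achieves $n^{-1/5}$.
\end{rem}

\begin{proof}
$\bullet$ \emph{Upper bound.} Let $V_k$ be the span of the $e_j$ with
$2^k<j\le2^{k+1}$, and put $\epsilon_k=(7a_22^{-k})^s$. Fix $k_0\ge1$ with
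$\epsilon_{k_0}\le\epsilon_0$. For $k\ge k_0$, the set $K$ has an
$\epsilon_k$-net $S_k$ with $7\log|S_k|\le2^k=\dim V_k$. Given $0<c_k\le c$,
Lemma \ref{embed} provides a $c_k$-Lipschitz $C^\infty$ map $G_k:X\to V_k$ such
that $\Psi_k=\Pi_{V_k}+G_k$ satisfies
\[
\|\Psi_k(x)-\Psi_k(x')\|\ge\tfrac14c_k\|x-x'\|,\qquad x,x'\in S_k.
\]

Choose $k$ with $2^k\le n^{1/(2s+2p+1)}<2^{k+1}$. For large $n$ we have
$k\ge k_0$ and $2^{k+1}\le n$. Let $F=T\circ(I+G_k)$. Then
\[
Z=\Pi_{V_k}T^+y=\Psi_k(x_0)+\zeta,\qquad
\E\|\zeta\|^2=\sigma^2\sum_{2^k<j\le2^{k+1}}b_j^{-2}.
\]
Let $\hat x$ minimize $\|Z-\Psi_k(x)\|$ over $S_k$, and let $\bar x\in S_k$ be
within $\epsilon_k$ of $x_0$. Since $\Psi_k$ is $2$-Lipschitz,
\[
\tfrac14c_k\|\hat x-\bar x\|\le2\|Z-\Psi_k(\bar x)\|
\le2\|\zeta\|+4\epsilon_k .
\]
Hence
\begin{equation}\label{net}
\|\hat x-x_0\|_2\le c_k^{-1}\big(17\epsilon_k+8\|\zeta\|_2\big).
\end{equation}
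Both $\epsilon_k$ and $\|\zeta\|_2$ are $O(r_n)$. Taking $c_k=c$ proves the
upper bound.

If the $e_j$ do not depend on $n$, take $c_k=c/(2k)$ and
$G=\sum_{k\ge k_0}(G_k-G_k(0))$. The terms take values in orthogonal subspaces,
and $\sum_kc_k^2<c^2$. So $G$ is well defined and $c$-Lipschitz. It is $C^1$
because the series of derivatives converges uniformly in operator norm. For
$\Phi=I+G$ we have $\Pi_{V_k}\circ\Phi=\Psi_k-G_k(0)$. After adding $G_k(0)$ to
$Z$, the bound \eqref{net} still holds, now with $c_k^{-1}=O(\log n)$.

\smallskip
$\bullet$ \emph{Lower bound.} Let $F$ satisfy \textbf{AF} on $K$. Put
$M=\Lambda n^{1/(2s+2p+1)}$ and $\epsilon=M^{-s}$, where the constant $\Lambda$
is chosen below. Let $B=(2a_2/a_1)^s$. For large $n$, the set $K$ contains at
least $e^{a_1M}$ points which are $\epsilon$-separated, and it is covered by at
most $e^{a_1M/2}$ balls of radius $B\epsilon$. One of these balls contains an
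$\epsilon$-separated set $S\subset K$ with $\log|S|\ge a_1M/2$. By \textbf{AF}
and \textbf{IP}, $F(S)$ lies in a translate of $2B\epsilon\,\mathcal E$, where
$\mathcal E$ is an ellipsoid with semi-axes $\beta_j=a_4\sqrt n\,j^{-p}$.

Let $1\le m\le n$. A comparison of volumes in the first $m$ coordinates shows
that $\mathcal E$ is covered by at most
\[
\prod_{j\le m}\frac{3\beta_j}{\beta_m}=3^m\Big(\frac{m^m}{m!}\Big)^p
\le e^{(p+2)m}
\]
balls of radius $2\beta_m$. Take $m=\lfloor a_1M/(4p+8)\rfloor$, which lies in
$[1,n]$ for large $n$. We obtain $S'\subset S$ with $\log|S'|\ge a_1M/4$ and
$|F(x)-F(x')|\le8B\epsilon\beta_m$ on $S'$. The Kullback--Leibler divergences
between the corresponding laws are at most
\[
C''nM^{-2s-2p}=C''\Lambda^{-(2s+2p+1)}M,
\]
where $C''$ depends on none of $F$, $n$ and $\Lambda$. Fix $\Lambda$ so that
this is at most $a_1M/16$. Once $|S'|\ge16$, Fano's inequality shows that every
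estimator has error at least $\epsilon/2$ with probability at least $1/2$, at
some point of $S'$. Thus $\cR(F,K)\ge\epsilon/3=\Lambda^{-s}r_n/3$.
\end{proof}

\section{Appendix}\label{sapp}

The first lemma is a form of the minimax theorem of decision theory.

\begin{lem}\label{minimax}
Let $\tau>0$, and let $F:D\to\R^n$ and $B:D\to[0,\infty)$ be continuous. Assume
that
\[
\E\|x-\E[x|y]\|^2\le\E B(x),\qquad y=F(x)+\tau g,
\]
for every finitely valued random $x\in D$ independent of $g$. Then $F$ attains
$\sqrt B$ at level $\tau$.
\end{lem}

\begin{proof}
Let $r(\hat x,x)$ denote the mean square error, which is convex in $\hat x$, and
let $(x_i)$ be dense in $D$. Fix $k$. The vectors $u\in\R^k$ such that, for some
$\hat x$, $u_i\ge r(\hat x,x_i)-B(x_i)$ for all $i\le k$, form a convex set. If
it did not meet $(-\infty,1/k)^k$, a separating hyperplane would give a prior on
$x_1,\dots,x_k$ with Bayes risk at least $\E B(x)+1/k$. So there is an estimator
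$\hat x_k$ with $r(\hat x_k,x_i)\le B(x_i)+1/k$ for $i\le k$.

This sequence is bounded in $L^2(P_1;X)$, where $P_1$ is the law of $y$ under
$x_1$. By weak compactness and Mazur's lemma, suitable convex combinations of the
$\hat x_l$, $l\ge k$, converge in this space as $k\to\infty$. A subsequence
converges Lebesgue almost everywhere to some $\hat x$. By convexity and Fatou's
lemma, $r(\hat x,x_i)\le B(x_i)$ for all $i$. The Gaussian density is continuous
in $x$, so Fatou's lemma also shows that $r(\hat x,\cdot)$ is lower
semicontinuous. Hence $r(\hat x,\cdot)\le B$ on $D$.
\end{proof}

\begin{lem}\label{extend}
Let $S\subset X$ be finite, let $V\subset X$ be a finite dimensional subspace,
and let $G:S\to V$ have Lipschitz constant $c_0<c$. Then $G$ extends to a
$c$-Lipschitz $C^\infty$ map from $X$ to $V$.
\end{lem}

\begin{proof}
Let $E$ be the span of $S$. By Kirszbraun's theorem, $G$ extends to a
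$c_0$-Lipschitz map from $E$ to $V$. Mollifying gives a smooth $c_0$-Lipschitz
map $G_\delta$ with $\|G_\delta-G\|\le\delta$ on $S$. Fix a smooth compactly
supported function $\chi$ on $E$ with $\chi(0)=1$, which vanishes at the nonzero
points of $S-S$. The map
\[
G_\delta+\sum_{x\in S}\big(G(x)-G_\delta(x)\big)\chi(\cdot-x)
\]
agrees with $G$ on $S$ and has Lipschitz constant at most $c_0+O(\delta)$. Take
$\delta$ small and compose with $\Pi_E$.
\end{proof}

\begin{lem}\label{info}
Let $U$ be a finitely valued random vector of $\R^n$ such that
$\E e^{\langle t,U\rangle}\le e^{\sigma^2|t|^2/2}$ for all $t$. Let
$y=U/\sqrt2+\sigma g$, with $g$ independent of $U$. Then
$\E|\E[U|y]|^2\le\frac12\E|U|^2$.
\end{lem}

\begin{proof}
Let $\Delta(y)$ be the Kullback--Leibler divergence of the posterior law of $U$
from its prior law. The variational formula for this divergence gives
\[
\langle t,\E[U|y]\rangle\le\Delta(y)+\sigma^2|t|^2/2\qquad\text{for all }t.
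\]
Choosing $t=\E[U|y]/\sigma^2$ yields $|\E[U|y]|^2\le2\sigma^2\Delta(y)$. Now
$\E\Delta(y)$ is the mutual information between $U$ and $y$. It is at most the
mean divergence of the law of $y$ given $U$ from the law of $\sigma g$, which
equals $\E|U|^2/(4\sigma^2)$.
\end{proof}

\begin{lem}\label{embed}
Let $S\subset X$ be finite, and let $V\subset X$ be a subspace of finite
dimension $m\ge\max(1,7\log|S|)$. There is a $c$-Lipschitz $C^\infty$ map
$G:X\to V$ such that
\[
\|\Pi_V(x-x')+G(x)-G(x')\|\ge\tfrac14c\|x-x'\|\qquad\text{for all }x,x'\in S.
\]
\end{lem}

\begin{proof}
Let $\Gamma$ be a random linear map from the span of $S$ to $V$, with
independent $N(0,1/m)$ entries in orthonormal bases. For $h\ne0$, the variable
$m\|\Gamma h\|^2/\|h\|^2$ has the $\chi^2_m$ law. By Chernoff's bound, each of
the events $\|\Gamma h\|\ge2\|h\|$ and $\|\Gamma h\|\le\|h\|/2$ has probability
at most $e^{-0.3m}$. By Anderson's inequality, so has the event
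$\|\Pi_Vh+\frac c2\Gamma h\|\le\frac c4\|h\|$. Since
$2\binom{|S|}2e^{-0.3m}<1$, some realization of $\Gamma$ satisfies
\[
\|\Gamma h\|<2\|h\|\quad\text{and}\quad
\|\Pi_Vh+\tfrac c2\Gamma h\|>\tfrac c4\|h\|
\]
for all nonzero $h\in S-S$. Apply Lemma \ref{extend} to the restriction of
$\frac c2\Gamma$ to $S$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BHM09} F. Bauer, T. Hohage and A. Munk. Iteratively regularized
Gauss--Newton method for nonlinear inverse problems with random noise.
\emph{SIAM J. Numer. Anal.} 47, 2009.

\bibitem{BHM04} N. Bissantz, T. Hohage and A. Munk. Consistency and rates of
convergence of nonlinear Tikhonov regularization with random noise.
\emph{Inverse Problems} 20, 2004.

\bibitem{BDPPG} A. Bourrier, M. E. Davies, T. Peleg, P. P\'erez and
R. Gribonval. Fundamental performance limits for ideal decoders in
high-dimensional linear inverse problems. arXiv:1311.6239.

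\bibitem{Carl} B. Carl. Entropy numbers of diagonal operators with an
application to eigenvalue problems. \emph{J. Approx. Theory} 32, 1981.

\bibitem{CGPT} L. Cavalier, G. K. Golubev, D. Picard and A. B. Tsybakov. Oracle
inequalities for inverse problems. \emph{Ann. Statist.} 30, 2002.

\bibitem{CM} J. Chen and A. Maleki. Instance optimal sparse recovery from
nonlinear observations: a unified framework. arXiv:2609.02120.

\bibitem{CDD} A. Cohen, W. Dahmen and R. DeVore. Compressed sensing and best
$k$-term approximation. \emph{J. Amer. Math. Soc.} 22, 2009.

\bibitem{CDPW} A. Cohen, R. DeVore, G. Petrova and P. Wojtaszczyk. Optimal
stable nonlinear approximation. \emph{Found. Comput. Math.} 22, 2022.

\bibitem{CHR} A. Cohen, M. Hoffmann and M. Reiss. Adaptive wavelet Galerkin
methods for linear inverse problems. \emph{SIAM J. Numer. Anal.} 42, 2004.

\bibitem{Don} D. L. Donoho. Nonlinear solution of linear inverse problems by
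wavelet-vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 1995.

\bibitem{DJ} D. L. Donoho and I. M. Johnstone. Ideal spatial adaptation by
wavelet shrinkage. \emph{Biometrika} 81, 1994.

\bibitem{GS} M. Giordano and B. Szab\'o. On adaptive posterior contraction rates
in Bayesian nonlinear statistical inverse problems. arXiv:2612.42746.

\bibitem{JNS} P. Jain, P. Netrapalli and S. Sanghavi. Low-rank matrix completion
using alternating minimization. \emph{Proc. STOC}, 2013.

\bibitem{K00} B. Kaltenbacher. Regularization by projection with a posteriori
discretization level choice for linear and nonlinear ill-posed problems.
\emph{Inverse Problems} 16, 2000.

\bibitem{K22} B. Kaltenbacher. Convergence guarantees for coefficient
reconstruction in PDEs from boundary measurements by variational and Newton type
methods via range invariance. arXiv:2209.12596.

\bibitem{KSV} G. Koers, B. Szab\'o and A. van der Vaart. Linear methods for
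non-linear inverse problems. arXiv:2411.19797.

\bibitem{LL} J.-M. Loubes and C. Lude\~na. Penalized estimators for nonlinear
inverse problems. arXiv:math/0502033.

\bibitem{Nem} A. Nemirovski. Topics in non-parametric statistics. In
\emph{Lecture Notes in Math.} 1738, Springer, 2000.

\bibitem{NGW} R. Nickl, S. van de Geer and S. Wang. Convergence rates for
penalised least squares estimators in PDE-constrained regression problems.
arXiv:1809.08818.

\bibitem{RBHR} A. Rastogi, T. A. Bubba, T. Helin and L. Ratti. Statistical
inverse learning and $\ell^1$-regularization. arXiv:2607.07468.

\bibitem{RS} K. Ray and J. Schmidt-Hieber. Minimax theory for a class of
non-linear statistical inverse problems. arXiv:1512.00218.

\bibitem{RZ} D. Russo and J. Zou. How much does your data exploration overfit?
Controlling bias via information usage. \emph{IEEE Trans. Inform. Theory} 66,
2020.

\bibitem{Wang} S. Wang. Global polynomial-time estimation in statistical
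nonlinear inverse problems via generalized stability. arXiv:2601.09007.

\end{thebibliography}

\end{document}
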